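# The complexity of exact Bayesian inference for stacked change-point models in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A stacked change-point model writes the mean of a $d$-dimensional series of length $T$ as a sum of $L$ step functions with independent Gaussian heights. Neighboring levels are dependent, so the usual recursions do not apply, and the posterior is approximated variationally. We study the cost of the posterior itself, for Gaussian noise with known, constant covariance. Let $w$ be the ratio of the largest noise standard deviation to the prior standard deviation of a jump, rounded up, and let $R$ bound the standardized data.

When $w$ is bounded, we draw exact independent posterior samples, for every data set, in an expected number of real-arithmetic operations polynomial in $T,d,L,R$. If also $dR=T^{o(1)}$, the cost is $L^2T^{1+o(1)}$ once and $L^2T^{o(1)}$ per draw. In general the polynomial has degree $O(w\log 2w)$, and this is nearly optimal. Approximate sampling is NP-hard when $w$ is unrestricted, and under the randomized exponential time hypothesis the degree cannot be $O(w^{1-\gamma})$ for any $\gamma>0$.

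The algorithm extends, with a prescribed relative error, to stacked variance, mean-variance and Poisson models. The extension assumes parameters in a compact box, distinct change locations, and single-segment computations at unit cost. Our constants are large, so these are complexity results rather than practical procedures.

## 1 Introduction

Change-point detection asks where the law of an ordered sample $\mathbf y_{1:T}$, with $\mathbf y_t\in\mathbb R^d$, passes from one regime to another. The Bayesian answer is a posterior distribution over segmentations. It describes the uncertainty in every location, but it requires weighing exponentially many alternatives.

Two kinds of prior are common. A product partition model gives each segment a fresh parameter (Barry and Hartigan, 1992). The marginal likelihood then factors over segments, and exact inference takes $O(T^2)$ steps (Fearnhead, 2006), or $O(LT^2)$ when the number of changes is tracked (Rigaill et al., 2012). In the older model of Chernoff and Zacks (1964), each change instead adds a random increment to the current level.

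The second kind has returned in the work of Wang et al. (2020), Cappello and Madrid Padilla (2025), and Berlind et al. (2025). The MICH model of the last paper stacks $L$ single change-point components, each with its own location and credible set. Stacking makes the levels dependent, and the marginal likelihood no longer factors. Enumerating the locations costs $T^L$, while discretizing the levels has a cost exponential in $d$. Berlind et al. therefore use a mean-field approximation, whose distance from the posterior is not controlled.

We ask whether such an approximation is computationally necessary. The answer depends on the size of the prior jumps relative to the noise. Neither a large dimension nor a large number of changes makes the problem intractable by itself.

### 1.1 List of Contributions

**Exact Sampling in Every Dimension**: For the multivariate mean version of MICH with known, constant covariance and bounded $w$, we sample the posterior exactly in expected time polynomial in $T,d,L,R$ (Theorem 1). No signal strength or spacing condition is needed, and the data need not come from the model. We know of no earlier polynomial-time algorithm with a guaranteed error when both $d$ and $L$ grow.

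**Almost Linear Time**: If in addition $dR=T^{o(1)}$, the cost is $L^2T^{1+o(1)}$. This allows $d$ to exceed every power of $\log T$. Up to a factor $T^{o(1)}$, it is the cost of $L$ sweeps of the variational algorithm.

**A Nearly Matching Lower Bound**: Our bound is exponential in $w$, up to logarithmic factors in the exponent. Under the randomized exponential time hypothesis, $w$ cannot be replaced by any smaller power of $w$ (Theorem 2). In particular, a change-point posterior on a line can be NP-hard to sample.

**Variance and Count Data**: Almost linear time remains possible, with relative error $\varepsilon$, for non-conjugate stacked exponential families that satisfy the restrictions in Assumption 2 (Theorem 3).

### 1.2 Related Work

The closest statistical work is Fearnhead and Liu (2011). They allow dependence between segment parameters and approximate the resulting exponentially large mixture. Other fast filters discard candidate changes (Fearnhead and Liu, 2007) or merge them (Yang et al., 2026). Our algorithm also keeps a small weighted set of candidates, but it controls the relative error in the probability of every segmentation, for every data set.

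Lerner and Parr (2001) proved that inference in conditional linear Gaussian networks is NP-hard, using model parameters tailored to the instance. Our reduction uses identically distributed components and isotropic jumps, and encodes the instance in the data.

Several ingredients are borrowed. Reducing a measure by Carathéodory's theorem is the recombination method of Litterer and Lyons (2012). Enlarging one block while shrinking another is the butterfly scheme of Michielssen and Boag (1996) and Candès et al. (2009). Contraction of filters is classical (Birkhoff, 1957; Bougerol, 1993), and so is the final rejection step (Jerrum et al., 1986).

Polynomial expansions of exponential kernels also appear in algorithms for attention (Alman and Song, 2023; Gupta et al., 2025). There, general instances in growing dimension conditionally require quadratic time. Our kernels are easier because their arguments are partial sums of a single bounded sequence.

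### 1.3 Outline of the Paper

Section 2 defines the stacked mean model and states the upper and lower bounds. Section 3 describes the algorithm, Section 4 treats other likelihoods, and Section 5 lists open questions. The proofs are in the Appendix.

### 1.4 Notation

Throughout, $T\ge2$, $L\ge1$, $\varepsilon\in(0,1/2]$ and $h=\log(T/\varepsilon)$. We write $u=e^{\pm\Delta}v$ when $e^{-\Delta}v\le u\le e^{\Delta}v$. The constant $C$ may change from line to line, and is universal except in Section 4 and Appendix D.

A dyadic interval is a set $\{j2^i,\dots,(j+1)2^i-1\}$ with integers $i,j\ge0$. The parent $J^\uparrow$ of a dyadic interval $J$ is the dyadic interval of twice its length that contains it.

Upper bounds count operations on real numbers: arithmetic, comparisons, exponentials, logarithms, and uniform or normal draws. We do not analyze rounding error.

## 2 The Stacked Mean Model

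The multivariate mean version of MICH, with a known intercept subtracted, is
$$
\mathbf y_t\sim\mathcal N_d(\boldsymbol\mu_t,\boldsymbol\Lambda^{-1}),\qquad
\boldsymbol\mu_t=\sum_{\ell=1}^L\mathbf b_\ell\mathbf 1\{t\ge\tau_\ell\},\qquad
\mathbf b_\ell\sim\mathcal N_d(\mathbf 0,\omega_0^{-1}\mathbf I),\qquad
\tau_\ell\sim\text{Categorical}(\boldsymbol\pi_{1:T}). \tag{2.1}
$$
The jumps, locations and noise vectors are mutually independent.

**Assumption 1 (Known Covariance).** The precision matrix $\boldsymbol\Lambda$ is positive definite and constant in time. Its eigenvectors and eigenvalues $\lambda_1,\dots,\lambda_d$ are given.

After rotating and rescaling, the noise covariance is $\mathbf I$ and the coordinates of a jump are independent, with variances $\sigma_i^2=\lambda_i/\omega_0$. We work in these coordinates and set
$$
w=\Big\lceil\max_i\sigma_i^{-1}\Big\rceil,\qquad \rho=w\log(2w),\qquad R=\max\Big\{1,\max_{t,i}|y_{t,i}|\Big\}.
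$$

The locations enter the likelihood only through the *configuration* $x=(x_0,\dots,x_{T-1})$, where $x_s=\#\{\ell:\tau_\ell=s+1\}$. If $x_s>0$, we say that $x$ has a *change at $s$* of *multiplicity* $x_s$. Let $|x|=\sum_sx_s$, and let $\mathcal L(x)$ be the likelihood with the jumps integrated out. We allow any prior
$$
p(x)=a(|x|)\prod_{s=0}^{T-1}p_s(x_s),\qquad p_s(0)=1,\qquad a(c)=0\ \text{ for } c>L, \tag{2.2}
$$
with given nonnegative weights. Model (2.1) has $p_s(n)=\pi_{s+1}^n/n!$ and $a(c)=L!\,\mathbf 1\{c=L\}$. Other choices of $a$ put an arbitrary prior on the number of components, up to $L$. The evidence is $Z=\sum_xp(x)\mathcal L(x)$, and the posterior is $p(x)\mathcal L(x)/Z$.

### 2.1 Exact Sampling

**Theorem 1 (Exact Posterior Sampling).** *Let Assumption 1 hold, let the prior have the form (2.2), and put*
$$
\Omega=(2wdRh)^{C\rho}\exp\Big\{C\sqrt{\rho\,h\log(2d)}\Big\}.
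$$
*For every data set, a deterministic computation of at most $L^2T\,\Omega$ operations returns $\hat Z=e^{\pm\varepsilon}Z$. After this computation, independent draws from the exact posterior of the locations and jumps can be generated at an expected cost of at most $L^2\Omega$ each.*

**Remark 1 (Two Regimes).** The draws are exact for any $\varepsilon$, so take $\varepsilon=1/2$. The total cost is always at most $L^2(2TdRw)^{C\rho}$, which is polynomial when $w$ is bounded. If also $dR=T^{o(1)}$, then $\Omega=T^{o(1)}$.

**Remark 2 (The Default Prior).** Berlind et al. (2025) take $\omega_0=10^{-3}$. This gives $w=1$ whenever the noise variance is at most $10^3$ in every direction. If the standardized means are bounded and the standardized noise is uniformly sub-Gaussian, then $R=O(\sqrt{\log(dT)})$ with high probability.

### 2.2 Hardness for Concentrated Priors

The randomized exponential time hypothesis states that no bounded-error algorithm decides 3-SAT with $m$ clauses in time $2^{o(m)}$ (see Impagliazzo et al., 2001).

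**Theorem 2 (Lower Bound).** *There is a constant $C$ with the following property. Consider instances of (2.1) with $\boldsymbol\Lambda=\mathbf I$, uniform $\boldsymbol\pi_{1:T}$, integer data, $\max\{T,d,L\}\le Cw$ and $R\le Cw^2$. Suppose that on every such instance a randomized algorithm returns $\boldsymbol\tau_{1:L}$ with a law within total variation distance $1/3$ of the posterior.*

*(i) If the algorithm runs in polynomial time, then $\mathrm{NP}=\mathrm{RP}$.*

*(ii) Under the randomized exponential time hypothesis, its running time is not $\exp\{O(w^{1-\gamma})\}$ for any $\gamma>0$.*

**Remark 3 (Sharpness).** On these instances $w=\lceil\sqrt{\omega_0}\,\rceil$, and Theorem 1 gives cost $\exp\{O(w\log^2 2w)\}$. Both bounds therefore have the form $\exp\{\omega_0^{1/2+o(1)}\}$. Theorem 2 is stated for Turing machines. Its reduction equally turns a faster real-arithmetic sampler into a subexponential algorithm for 3-SAT in that model.

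### 2.3 Credible Sets

Let $\tau_{(1)}\le\dots\le\tau_{(L)}$ be the ordered locations in (2.1).

**Corollary 1 (Credible Sets).** *Let Assumption 1 hold and let $2\varepsilon<\alpha<1$. In $O(L^2(T+\log L)\Omega/\varepsilon^2)$ expected operations one can find sets $S_1,\dots,S_L$ such that, with probability at least $1-\varepsilon$, the following holds for every $\ell$. The posterior probability of $\tau_{(\ell)}\in S_\ell$ is at least $1-\alpha$, and $S_\ell$ is no larger than any set containing $\tau_{(\ell)}$ with posterior probability at least $1-\alpha+2\varepsilon$.*

## 3 The Sampling Algorithm

### 3.1 Pasts, Futures and Recombination

A *past at time $t$* is a configuration with all its changes before $t$. A *future at time $t<T$* is a configuration whose first change is at $t$, and the only future at time $T$ is the zero configuration. Denote these sets by $\mathcal P_t$ and $\mathcal G_t$. For intervals $I$ and $J$, let $\mathcal X_I$ be the set of configurations whose last change lies in $I$, and let $\mathcal G_J=\bigcup_{t\in J,\,t\le T}\mathcal G_t$.

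For a finite measure $\nu$ on pasts and a future $g$, write
$$
\nu[g]=\sum_x\nu(x)\mathcal L(x+g).
$$
We want to replace $\nu$ by a measure with few atoms while nearly preserving $\nu[g]$ for all relevant $g$.

**Definition 1.** A pair of sets $(X,G)$ is *$(r,\delta)$-compressible* if there are maps $\phi:X\to\mathbb R^r$ and $\psi:G\to\mathbb R^r$ such that
$$
|\langle\phi(x),\psi(g)\rangle-\mathcal L(x+g)|\le\delta\,\mathcal L(x+g)\qquad\text{for all }x\in X,\ g\in G.
$$

**Lemma 1 (Recombination).** *Let $(X,G)$ be $(r,\delta)$-compressible with $\delta\le1/3$, and let $\nu$ have $N$ atoms in $X$. From the values of $\phi$ at these atoms, $O(Nr^3)$ operations produce a nonnegative measure $\nu'$ on at most $r$ of them such that $\nu'[g]=e^{\pm3\delta}\nu[g]$ for all $g\in G$.*

We call this step $\texttt{compress}$. It never evaluates $\psi$.

### 3.2 Labels

The next device groups together pasts that affect the future in nearly the same way. Fix an integer $B\ge2w$ and put $j_{\max}=\lceil w\log_2(2wB)\rceil$.

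Let $x\in\mathcal P_t$ have changes $s_1>s_2>\cdots$, and set $s_0=t$. Its $j$th most recent *segment* $(s_j,s_{j-1}]$ has length $k_j=s_{j-1}-s_j$ and multiplicity $n_j=x_{s_j}$. The *terminal* segment is the first $j$ for which
$$
\prod_{i\le j}\Big(1+\frac{k_in_i}{w^2}\Big)\ge B\qquad\text{or}\qquad j=j_{\max}. \tag{3.1}
$$
The *label* of $x$ consists of the pairs $(k_i,n_i)$ for $i<j$, together with $\lfloor\log_{1+1/B}k_j\rfloor$ and $\min\{n_j,B\}$. If there is no terminal segment, the label is $x$ itself.

**Lemma 2 (Labels).** *At each time there are at most $B^{C\rho}\log(2T)$ labels. If two distinct pasts share a label, their terminal segments $(k,n)$ and $(k',n')$ end at the same time and are followed by identical segments. Moreover, taking $k\le k'$, either*

*(a) $(k,n)=(k',n')$, or*

*(b) $kn\ge B$, $k'n'\ge B$ and $k'\le(1+1/B)k$.*

### 3.3 The Two Passes

The algorithm needs two properties of the likelihood.

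* **(A)** For every $t$ and every set $X\subseteq\mathcal P_t$ of pasts sharing a label, $(X,\mathcal G_t)$ is $(r,\delta)$-compressible.
* **(B)** For all intervals $I,J$ with $\min J\le T$ and $\min J-\max I\ge B|I||J|$, the pair $(\mathcal X_I,\mathcal G_J)$ is $(r,\delta)$-compressible.

Property (A) prevents the number of stored pasts from growing exponentially. Property (B) avoids pairing every start of a segment with every end.

Let $\mathcal W_t$ be the partition of $\{0,\dots,t-1\}$ into the singletons $\{s\}$ with $t-s<2B$ and the maximal dyadic intervals $I$ with $t-\max I\ge2B|I|$. Let $e_s$ be the configuration with a single component, whose change is at $s$. The superscript $c$ below counts components.

**Algorithm 1 (Forward Compression and Backward Sampling).**

*Forward pass.* For all $t$, let $\nu_t^0$ be the unit mass at the zero configuration, and let $\nu_0^c=0$ for $c\ge1$. For $t=1,\dots,T$ and $c=1,\dots,L$:

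1. With $s=t-1$, let $\nu^c_{s+}$ be the sum over $n=1,\dots,c$ of $p_s(n)$ times the image of $\nu_s^{c-n}$ under $x\mapsto x+ne_s$.
2. Compute $\nu^c_{I,\{t\}}$ for every $I\in\mathcal W_t$. If $I=\{s\}$ and $t-s<2B$, this is $\nu^c_{s+}$. Otherwise use the recursion
$$
\nu^c_{\{s\},J}=\texttt{compress}(\nu^c_{s+}),\qquad
\nu^c_{I,J}=\texttt{compress}\big(\nu^c_{I',J^\uparrow}+\nu^c_{I'',J^\uparrow}\big). \tag{3.2}
$$
Here $I',I''$ are the halves of $I$, each compression uses (B) for the pair on the left, and every result is stored for reuse.
3. Form $\sum_{I\in\mathcal W_t}\nu^c_{I,\{t\}}$ and compress each label class using (A). Call the result $\nu_t^c$.

Return $\hat Z=\sum_ca(c)\nu_T^c[0]$.

*Backward pass.* Every choice is made with probability proportional to the stated score. Set $t=T$ and $g=0$, and choose $c$ with score $a(c)\nu_T^c[0]$. While $c>0$:

1. Choose $I\in\mathcal W_t$ with score $\nu^c_{I,\{t\}}[g]$, and set $J=\{t\}$.
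2. Until $I$ is a singleton $\{s\}$, choose a half $I'$ of $I$ with score $\nu^c_{I',J^\uparrow}[g]$, and replace $(I,J)$ by $(I',J^\uparrow)$.
3. Choose $n\in\{1,\dots,c\}$ with score $p_s(n)\nu_s^{c-n}[g+ne_s]$. Replace $(t,g,c)$ by $(s,\,g+ne_s,\,c-n)$.

Return $g$ and the product $q(g)$ of the probabilities of the choices made.

**Proposition 1.** *Let (A) and (B) hold with $\delta=\varepsilon/\{12T^2(2+\log_2T)^2\}$. Suppose that pasts and futures carry summaries from which $\phi(x)$ and $\mathcal L(x+g)$ can be computed in $Q$ operations. Suppose also that a summary can be updated in $Q$ operations when a change is appended to a past or prepended to a future. Put $\Omega_0=B^{C\rho}(rQ\log 2T)^C$.*

*Then the forward pass costs at most $L^2T\,\Omega_0$ and a backward pass costs at most $L^2\Omega_0$. The output of a backward pass has law $q$, and*
$$
\hat Z=e^{\pm\varepsilon}Z,\qquad q(x)=e^{\pm\varepsilon}\,p(x)\mathcal L(x)/Z\quad\text{for every }x.
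$$

## 4 Variance, Mean-Variance and Count Models

When precisions or Poisson rates are stacked multiplicatively, even the likelihood of one configuration is a nested, non-conjugate integral. Algorithm 1 still applies in the following setting.

**Assumption 2 (Regular Stacked Family).**

1. Given the parameters, the $y_{t,i}$ are independent, with log-likelihood $\langle\theta_{t,i},S(y_{t,i})\rangle-A(\theta_{t,i})$ up to a constant.
2. The set $\Theta$ is a compact box with nonempty interior. Near $\Theta$, the function $A$ has a continuous, positive definite Hessian.
3. Each $\theta_{t,i}$ equals a fixed $\theta_0\in\Theta$ before the first change. At each change, the $d$ coordinates move independently with a transition density $K(\theta,\theta')$ that is positive and real-analytic near $\Theta\times\Theta$.
4. The configuration has prior (2.2) with $p_s(n)=0$ for $n\ge2$. The joint prior is conditioned on all parameters lying in $\Theta$.
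5. Let $\ell$ be the log-likelihood of one coordinate on one time interval. Maximizing $\ell$ over $\Theta$, integrating a monomial in $(\theta,A(\theta))$ against $e^{\ell}$ over $\Theta$, and evaluating $A$ or $K$ each count as one operation.

Items 1–3 hold for the three remaining types of component in Berlind et al. (2025). Take $\theta=\lambda$ for a precision multiplied by Gamma variables, $\theta=(\lambda\mu,\lambda)$ for Normal-Gamma changes in mean and precision, and $\theta=\log\lambda$ for a Poisson rate. In the first two cases the box must keep $\lambda$ away from zero. Item 5 plays the role of the convention, in the quadratic recursions, that a segment's marginal likelihood can be evaluated.

**Theorem 3 (Non-Conjugate Stacks).** *Let Assumption 2 hold and let $R\ge1$ bound every $\|S(y_{t,i})\|$. There is a constant $C$, depending only on $(\Theta,A,K)$, such that the following holds with*
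$$
\Omega'=(2dRh)^C\exp\Big\{C\sqrt{h\log(2dh)}\Big\}.
$$
*After $L^2T\,\Omega'$ operations, independent configurations can be drawn at cost $L^2\Omega'$ each. Every configuration is drawn with $e^{\pm\varepsilon}$ times its posterior probability.*

In particular, $\Omega'=T^{o(1)}$ when $dR=T^{o(1)}$ and $1/\varepsilon$ is at most polynomial in $T$.

## 5 Discussion

For the stacked mean model, the ratio $w$ governs the cost of exact inference. Diffuse jump priors make the filter forget quickly, and exact sampling is polynomial in every dimension. Concentrated priors let about $w$ changes interact at once, which is enough to encode satisfiability. Such priors are natural when every coordinate is expected to move only slightly.

Our algorithm is not a practical replacement for variational backfitting, because its constants and exponents are large. Choosing the compression ranks adaptively may reduce them. Theorem 2 concerns worst-case data, and we do not know whether large $w$ remains hard for data drawn from the model. We also do not treat time-varying noise covariances in (2.1), or mean-only and variance-only components fitted together.

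# Appendix

## A Analysis of Algorithm 1

### A.1 Proof of Lemma 1

Insert the atoms one at a time. Whenever $r+1$ atoms are present, their feature vectors satisfy a nontrivial linear relation, which Gaussian elimination finds in $O(r^3)$ operations. Move the weights along this relation until one of them vanishes. The weights stay nonnegative and $\sum_x\nu(x)\phi(x)$ does not change.

Pairing this sum with $\psi(g)$ gives a number within a factor $1\pm\delta$ of both $\nu[g]$ and $\nu'[g]$. Finally, $(1+\delta)/(1-\delta)\le e^{3\delta}$ for $\delta\le1/3$. ∎

### A.2 Proof of Lemma 2

We have $\sum_{k,n\ge1}(1+kn/w^2)^{-2}\le w^4(\pi^2/6)^2\le3w^4$. Hence at most $B^2(3w^4)^j$ sequences of $j$ pairs have product less than $B$ in (3.1). Summing over $j<j_{\max}$ gives at most $B^2(3w^4)^{j_{\max}}$ possibilities for the exactly recorded segments.

The terminal record is either absent or takes one of at most $B(2B\log T+1)$ values. Since $B\ge2w$, we have $j_{\max}\le3w\log_2B$, and the bound on the number of labels follows.

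For two pasts with the same label, the segments after the terminal one agree by definition. Equality of the rounded logarithms gives $k'<(1+1/B)k$, so $k\ne k'$ forces $k>B$. Likewise, $n\ne n'$ forces $n,n'\ge B$. Thus (b) holds whenever (a) fails. ∎

### A.3 Proof of Proposition 1

**The pairs visited.** If $I$ is one of the maximal dyadic intervals in $\mathcal W_t$, its parent fails the defining inequality. Therefore
$$
2B|I|\le t-\max I<(4B+1)|I|.
$$
It follows that $|\mathcal W_t|=O(B\log 2T)$.

Every pair $(I_1,J_1)$ reached from $(I,\{t\})$ by (3.2) satisfies $I_1\subseteq I$, $t\in J_1$ and $|I_1||J_1|=|I|$. Hence
$$
2B|I_1||J_1|\le\max J_1-\max I_1\le7B|I_1||J_1|. \tag{A.1}
$$
The lower bound implies $\min J_1-\max I_1\ge B|I_1||J_1|$, so (B) applies. For given lengths there are at most $T/|I_1|$ choices of $I_1$, and by (A.1) each has at most $5B|I_1|+1$ partners $J_1$. The whole forward pass therefore visits $O(BT\log^22T)$ distinct pairs.

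**Cost.** By Lemma 2, each $\nu_t^c$ has at most $rB^{C\rho}\log 2T$ atoms. Each $\nu_{s+}^c$ has at most $L$ times as many, and each measure produced by (3.2) has at most $r$. A past is stored as a linked list, so its label can be read in $O(j_{\max})$ steps.

There are $L$ values of $c$, and Lemma 1 now gives the cost of the forward pass. A backward pass has at most $L$ rounds, each costing at most $L\Omega_0$.

**Error of the forward pass.** Let $\bar\nu$ denote the measures obtained by omitting every compression. Then $\bar\nu_t^c$ gives mass $\prod_sp_s(x_s)$ to each $x\in\mathcal P_t$ with $|x|=c$. The measure $\bar\nu_{I,J}^c$ does the same on $\mathcal X_I$.

Put $D=2+\log_2T$. We claim that
$$
\nu_t^c[g]=e^{\pm3\delta Dt}\,\bar\nu_t^c[g]\qquad\text{for all }g\in\mathcal G_t.
$$
This is clear for $t=0$. If it holds at a time $s$ and $g$ is a future at a later time, then
$$
\nu_{s+}^c[g]=\sum_np_s(n)\,\nu_s^{c-n}[g+ne_s]=e^{\pm3\delta Ds}\,\bar\nu_{s+}^c[g],
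$$
because $g+ne_s\in\mathcal G_s$. Sums of nonnegative terms preserve relative error bounds. Between $\nu_{s+}^c$ and $\nu_t^c$ there are at most $1+\log_2T$ compressions in (3.2) and one in step 3. Lemma 1 completes the induction.

The same argument shows that every score in the backward pass is $e^{\pm\Delta}$ times its uncompressed value, where $\Delta=3\delta DT$. In particular, $\hat Z=e^{\pm\varepsilon}Z$.

**Error of the backward pass.** Each configuration arises from exactly one sequence of choices, of length at most $1+TD\le2TD$. With uncompressed scores, each choice would be made with its exact conditional posterior probability. Compression changes each such probability by a factor $e^{\pm2\Delta}$. The total factor is $e^{\pm4TD\Delta}=e^{\pm\varepsilon}$. ∎

## B Proofs of Theorem 1 and Corollary 1

Let $\kappa\ge2$ and an integer $M\ge1$ be parameters to be chosen later, and set
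$$
B=\lceil300\,dR^3w^8\kappa\rceil .
$$

### B.1 A Criterion for Compressibility

**Lemma 3.** *Suppose that on $X\times G$,*
$$
\mathcal L(x+g)=\alpha(x)\beta(g)\exp F_g(u_x),
$$
*where $\alpha,\beta>0$, $u_x\in\mathbb R^{2d}$, and $F_g$ is analytic near $0$. Suppose also that $z\mapsto F_g(zu_x)$ is holomorphic with modulus at most $1$ on $|z|\le\kappa$. Then $(X,G)$ is $\big((2d+1)^{M-1},\,15\kappa^{-M}\big)$-compressible.*

*Proof.* By Cauchy's estimate, the coefficient of $z^j$ in $\exp F_g(zu_x)$ has modulus at most $e\kappa^{-j}$. At $z=1$, the terms with $j\ge M$ sum to at most $2e\kappa^{-M}$ in modulus, while the function is at least $e^{-1}$. The relative error of truncation is thus at most $2e^2\kappa^{-M}\le15\kappa^{-M}$.

The retained terms form a polynomial of degree less than $M$ in $u_x$, with coefficients depending only on $g$. Take $\phi(x)$ to be $\alpha(x)$ times the vector of monomials in $u_x$ of degree less than $M$. ∎

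### B.2 Forward and Backward Messages

Given a configuration, the coordinates are independent. Fix one coordinate and drop its index, so that $\sigma^2\ge w^{-2}$.

For $x\in\mathcal P_t$, the level $\mu_t$ given $y_{1:t}$ is $\mathcal N(m,v)$. Before the first change, $(m,v)=(0,0)$. A segment of length $k$, multiplicity $n$ and sample mean $\bar y$ maps $(m,v)$ to
$$
m'=\gamma m+(1-\gamma)\bar y,\qquad v'=\gamma V=\frac{1-\gamma}{k},\qquad\text{where}\quad V=v+n\sigma^2,\quad\gamma=\frac1{1+kV}. \tag{B.1}
$$
The state therefore stays in $[-R,R]\times[0,1]$.

For $g\in\mathcal G_t$, the likelihood of $y_{t+1:T}$ given $\mu_t=\theta$ is proportional to
$$
\exp\{-P(\theta-\tilde m)^2/2\},\qquad 0\le P\le w^2,\quad|\tilde m|\le R. \tag{B.2}
$$
This follows by backward induction from $P=\tilde m=0$ at time $T$. Prepending a segment replaces $\tilde m$ by $(k\bar y+P\tilde m)/(k+P)$, and $P$ by $\{n\sigma^2+1/(k+P)\}^{-1}$.

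As the summary of a past, store its last change and the states and normalizing constants just before that change. As the summary of a future, store the parameters and normalizing constants in (B.2). With cumulative sums of $y_{t,i}$ and $y_{t,i}^2$, every update and every evaluation of $\mathcal L$ takes $O(d)$ operations.

### B.3 Property (A)

**Lemma 4 (Forgetting).** *If two pasts at time $t$ share a label, then in every coordinate their states satisfy $\max\{|m-m'|,|v-v'|\}\le12Rw^4/B$.*

*Proof.* The nonzero derivatives of (B.1) are
$$
\frac{\partial m'}{\partial m}=\gamma,\qquad\frac{\partial v'}{\partial v}=\gamma^2,\qquad\frac{\partial m'}{\partial v}=-k\gamma^2(m-\bar y).
$$
Since $k\gamma=(1-\gamma)/V\le w^2(1-\gamma)$, the last has modulus at most $2Rw^2\gamma(1-\gamma)$. In the norm $|m|+2Rw^2|v|$, the Jacobian therefore has operator norm at most $\gamma$. In this norm the state space, which is convex, has diameter at most $4Rw^2$.

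Follow any initial state through consecutive segments, now numbered in time order, and put $\Gamma_j=\prod_{i\le j}\gamma_i^{-1}$. We need two lower bounds on $\Gamma_j$. First, $V_i\ge n_i/w^2$ gives
$$
\Gamma_j\ge\prod_{i\le j}(1+k_in_i/w^2). \tag{B.3}
$$
Second, let $\Upsilon_j=v_j\Gamma_j$. By (B.1),
$$
\Upsilon_j=V_j\Gamma_{j-1}\ge\Upsilon_{j-1}+\Gamma_{j-1}/w^2,\qquad
\Gamma_j=\Gamma_{j-1}+k_j\Upsilon_j\ge\Gamma_{j-1}+\Upsilon_{j-1}.
$$
Hence $\Gamma_j+w\Upsilon_j\ge(1+1/w)(\Gamma_{j-1}+w\Upsilon_{j-1})$. Because $\Gamma_0=1$ and $\Upsilon_j\le\Gamma_j$,
$$
\Gamma_j\ge\frac{(1+1/w)^j}{1+w}\ge\frac{2^{j/w}}{2w}. \tag{B.4}
$$

*Case (a) of Lemma 2.* Both pasts apply the same maps from the start of the terminal segment onward. By (3.1), together with (B.3) or (B.4), the Jacobian of their composition has norm at most $1/B$ everywhere. The final states are within $4Rw^2/B$.

*Case (b) of Lemma 2.* Both terminal segments have $\gamma\le w^2/B$. At the end of each, $m$ is within $2Rw^2/B$ of the segment's sample mean, and $v$ is within $w^2/B$ of the reciprocal of its length. The two sample means differ by at most $2R/B$, and $|1/k-1/k'|\le1/B$. The two states are thus within $6Rw^2/B+6Rw^4/B$ in norm. The later segments are common to both pasts and do not increase this distance. ∎

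Integrating (B.2) against $\mathcal N(m,v)$ shows that
$$
\mathcal L(x+g)=\alpha(x)\beta(g)\exp\sum_{i=1}^d\chi_i(m_i,v_i),\qquad
\chi(m,v)=-\frac12\log(1+Pv)-\frac{P(m-\tilde m)^2}{2(1+Pv)}.
$$
Here $\alpha(x)$ is the marginal density of $\mathbf y_{1:t}$. Fix a member of the label class, with state vector $u_0\in\mathbb R^{2d}$, and write the state vector of $x$ as $u_0+u_x$. Let $F_g(u)$ be the increment of $\sum_i\chi_i$ from $u_0$ to $u_0+u$.

For $|z|\le\kappa$, Lemma 4 bounds every entry of $zu_x$ by $12Rw^4\kappa/B\le1/(25dR^2w^4)$. At the points $u_0+zu_x$ we thus have $\operatorname{Re}(1+Pv)\ge1/2$ and $|m-\tilde m|\le3R$. It follows that
$$
|\partial_m\chi|+|\partial_v\chi|\le6Rw^2+w^2+18R^2w^4\le25R^2w^4 .
$$
Hence $|F_g(zu_x)|\le1$, and Lemma 3 applies.

### B.4 Property (B)

Put $s_0=\max I$, $t_0=\min J$ and $N=t_0-s_0\ge B|I||J|$. Let $x\in\mathcal X_I$ have its last change at $s$, and let $g\in\mathcal G_t$ with $t\in J$. In one coordinate, let $\theta$ be the level on $(s,t]$.

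Integrate out all other levels. The joint density of $\theta$ and the data is then a product of three factors, each proportional to $\exp(\xi\theta-P\theta^2/2)$ for suitable $(P,\xi)$.

* The prior and the data up to $s_0$ give $P_x=1/V+s_0-s\le w^2|I|$ and $|\xi_x|\le RP_x$.
* The data in $(s_0,t_0]$ give $P=N$ and $|\xi|\le RN$.
* The data after $t_0$ give $0\le P_g\le w^2|J|$ and $|\xi_g|\le RP_g$, by (B.2).

Collect these parameters, over all coordinates, into vectors $u_x,u_0,u_g\in\mathbb R^{2d}$. Define
$$
\Psi(P,\xi)=\sum_{i=1}^d\Big(\frac{\xi_i^2}{2P_i}-\frac12\log P_i\Big),\qquad
F_g(u)=\Psi(u_0+u+u_g)-\Psi(u_0+u)-\Psi(u_0+u_g)+\Psi(u_0).
$$
Integration over $\theta$ gives $\mathcal L(x+g)=\alpha(x)\beta(g)\exp F_g(u_x)$. The factor $\exp\Psi(u_0+u_x)$ is included in $\alpha(x)$, which is computable in $O(d)$ operations.

Let $|z|\le\kappa$ and $z'\in[0,1]$. Since $\kappa P_x\le N/2$, every coordinate of $u_0+zu_x+z'u_g$ satisfies
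$$
\operatorname{Re}P\ge N/2+z'P_g,\qquad|\xi|\le R(3N/2+z'P_g).
$$
Thus $\mu=\xi/P$ has modulus at most $3R$. This coordinate contributes to $\partial_z\partial_{z'}\Psi(u_0+zu_x+z'u_g)$ the amount
$$
\frac{(\xi_x-\mu P_x)(\xi_g-\mu P_g)}{P}+\frac{P_xP_g}{2P^2},
$$
whose modulus is at most $34R^2P_xP_g/N\le34R^2w^4/B$. Integrating in $z$ and $z'$ gives $|F_g(zu_x)|\le34dR^2w^4\kappa/B\le1$. Lemma 3 applies again.

### B.5 Completion of the Proofs

Take $\delta$ as in Proposition 1 and let $h'=\log(15/\delta)=O(h)$. Choose
$$
M=\Big\lceil\sqrt{\rho h'/\log(2d+1)}\Big\rceil,\qquad\kappa=\max\{2,e^{h'/M}\}.
$$
Then $15\kappa^{-M}\le\delta$. Both $r=(2d+1)^{M-1}$ and $(\kappa/2)^\rho$ are at most $\exp\sqrt{\rho h'\log(2d+1)}$, and $Q=O(dr)$. Proposition 1 therefore applies with $\Omega_0\le\Omega$.

To make the draws exact, accept the output $x$ of a backward pass with probability
$$
\frac{p(x)\mathcal L(x)}{e^{2\varepsilon}\hat Z\,q(x)},
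$$
and otherwise repeat the pass. By Proposition 1 this number is at most $1$. The accepted configuration has law proportional to $p(x)\mathcal L(x)$, and each attempt succeeds with probability $Z/(e^{2\varepsilon}\hat Z)\ge e^{-3\varepsilon}$.

Given $x$, the partial sums of the jumps, taken in time order, form a Gaussian Markov chain. Kalman filtering and backward sampling draw them from their conditional law in $O(Ld)$ operations. A uniformly random permutation then assigns the jumps and locations to the components. This proves Theorem 1. ∎

For Corollary 1, take $\lceil(T+\log(L/\varepsilon))/\varepsilon^2\rceil$ exact draws. Apply Hoeffding's inequality and a union bound over the $L2^T$ events $\{\tau_{(\ell)}\in S\}$. With probability at least $1-\varepsilon$, all their empirical frequencies are within $\varepsilon$ of their posterior probabilities. On this event, a smallest set $S_\ell$ of empirical frequency at least $1-\alpha+\varepsilon$ has both stated properties. It is found by sorting the frequencies. ∎

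## C Proof of Theorem 2

### C.1 A Gap Problem

We use the quasi-linear PCP theorem of Dinur (2007), combined with the degree reduction of Papadimitriou and Yannakakis (1991), in the following form. There are constants $c_0\in(0,1)$ and $D_0$, and a polynomial-time map that takes a 3-CNF formula with $m$ clauses to one with $L\le m(\log m)^{O(1)}$ clauses, in which each variable occurs at most $D_0$ times. Satisfiable formulas stay satisfiable. If the input is unsatisfiable, every assignment violates at least $c_0L$ clauses of the output.

Pad short clauses with fresh variables and duplicate all clauses. After adjusting the constants, we may assume that each clause has three distinct variables and each variable occurs at least twice. We may also assume that $L$ is large, since bounded instances can be solved directly.

Arrange the occurrences of each variable in a directed cycle. There are $3L$ arcs in all. An *item* is a clause $j$ together with one of the seven $\pm1$ assignments of its variables that satisfy it. Give each item a vector in $\mathbb R^L\times\mathbb R^{3L}$ as follows.

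* The first block is the $j$th unit vector minus $L^{-1}(1,\dots,1)$.
* In the second block, each of the three variables puts its value on the arc leaving this occurrence, and minus its value on the arc entering it. All other entries are zero.

Call these vectors $u_1,\dots,u_{7L}$. Each has squared norm $\varrho=7-1/L$. Put $c_1=c_0/(3D_0)$.

**Lemma 5.** *If the formula is satisfiable, there are $L$ items whose vectors sum to zero and whose sub-sums all have squared norm at most $4L$. If it is unsatisfiable, the sum $U$ of any $L$ item vectors, with repetition allowed, has $\|U\|^2\ge c_1L$.*

*Proof.* A satisfying assignment selects one item per clause. The selected vectors sum to zero, and every coordinate of every sub-sum lies in $[-1,1]$.

Now take any $L$ items. The vector $U$ has integer entries, and its $j$th entry is the number of chosen items for clause $j$, minus one. Call a clause bad if this entry is nonzero. Call a variable bad if it occurs in a bad clause, or if $U$ is nonzero on an arc of its cycle. There are at most $3\|U\|^2$ bad variables.

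Every other variable receives exactly one value at each occurrence, and these values agree around its cycle. Assign it that value. Every clause without a bad variable is then satisfied, so at most $3D_0\|U\|^2$ clauses are violated. For an unsatisfiable formula this number is at least $c_0L$. ∎

### C.2 The Change-Point Instance

Let $A=\lceil224/c_1\rceil$ and put $u_t=0$ for $t>7L$. Define
$$
T=AL,\qquad d=4L,\qquad\omega_0=LT,\qquad\mathbf y_t=L^2(u_t-u_{t+1}).
$$
The data are integers, $R\le2L^2$ and $w=\lceil\sqrt A\,L\rceil$, so the instance has the required size. Note that $\sum_{s\ge t}\mathbf y_s=L^2u_t$.

Fix locations $\boldsymbol\tau$. Let $\mathbf G$ be the Gram matrix of the $L$ step functions, so that $G_{\ell\ell'}=T+1-\max\{\tau_\ell,\tau_{\ell'}\}$. Let $\mathbf U$ be the $L\times d$ matrix with rows $u_{\tau_\ell}$. Gaussian integration gives
$$
\log p(\mathbf y_{1:T}\mid\boldsymbol\tau)=\text{const}-\frac d2\log\det(\mathbf I+\mathbf G/\omega_0)+\frac{L^2}{2A}\,\mathcal S(\boldsymbol\tau), \tag{C.1}
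$$
where $\mathcal S(\boldsymbol\tau)=\operatorname{tr}\,\mathbf U^\top(\mathbf I+\mathbf G/\omega_0)^{-1}\mathbf U$.

The matrix $\mathbf G/\omega_0$ is positive semidefinite with trace at most $1$. Hence the log-determinant lies in $[0,1]$, and
$$
\mathbf I-\mathbf G/\omega_0\preceq(\mathbf I+\mathbf G/\omega_0)^{-1}\preceq\mathbf I-\mathbf G/(2\omega_0).
$$
We also have
$$
\operatorname{tr}\,\mathbf U^\top\mathbf G\mathbf U=\sum_{t=1}^T\Big\|\sum_{\ell:\tau_\ell\le t}u_{\tau_\ell}\Big\|^2 .
$$

Call $\boldsymbol\tau$ a *certificate* if every $\tau_\ell\le7L$ and $\|\sum_\ell u_{\tau_\ell}\|^2<c_1L$. This can be checked in polynomial time. By Lemma 5, an unsatisfiable formula has no certificate.

Suppose the formula is satisfiable, and let $\boldsymbol\tau^*$ list the items from Lemma 5. Then
$$
\mathcal S(\boldsymbol\tau^*)\ge L\varrho-\frac{7L\cdot4L}{LT}\ge L\varrho-\frac{c_1}8 .
$$
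Next let $\boldsymbol\tau$ be any vector of locations that is not a certificate. If some $\tau_\ell>7L$, then $\mathcal S(\boldsymbol\tau)\le(L-1)\varrho\le L\varrho-6$. Otherwise
$$
\mathcal S(\boldsymbol\tau)\le L\varrho-\frac{(T-7L)c_1L}{2LT}\le L\varrho-\frac{c_1}4 .
$$
In both cases $\mathcal S(\boldsymbol\tau)\le\mathcal S(\boldsymbol\tau^*)-c_1/8$. The prior is uniform on $T^L$ vectors, so by (C.1) the posterior probability of not being a certificate is at most
$$
T^L\exp\Big\{2L-\frac{c_1L^2}{16A}\Big\}.
$$
This tends to zero as $L\to\infty$.

For large $L$, the assumed sampler therefore returns a certificate with probability at least $1/2$ on satisfiable formulas, and never on unsatisfiable ones. This proves (i). Since $w\le m(\log m)^{O(1)}$, a running time of $\exp\{O(w^{1-\gamma})\}$ would be $2^{o(m)}$, which proves (ii). ∎

## D Proof of Theorem 3

In this appendix, $c$ and $C$ are positive constants depending only on $(\Theta,A,K)$. All configurations have entries in $\{0,1\}$, and labels are defined with $w=1$.

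### D.1 Preliminaries

**Polynomial messages.** Tensor Chebyshev interpolants of a function analytic near a box converge uniformly at a geometric rate (see Trefethen, 2017). By Markov's inequality for polynomials, their gradients converge too.

We may therefore replace $K$ by a polynomial of degree $m=O(h+\log d)$ in each variable that equals $e^{\pm\varepsilon/(4dT)}K$, takes values in $[c,C]$, and is $C$-Lipschitz. This changes each posterior probability by a factor $e^{\pm\varepsilon/2}$. From now on $K$ denotes this polynomial, and we apply Proposition 1 with $\varepsilon/2$.

Let $\mathcal F$ be the class of $C$-Lipschitz polynomials $f:\Theta\to[c,C]$ of degree at most $m$ in each variable, with constants chosen so that $1\in\mathcal F$. In one coordinate, a past at time $t$ acts on a future that begins with a change through the message
$$
f(\theta')=\int K(\theta,\theta')\,\Pi(d\theta),
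$$
where $\Pi$ is the filtering law of $\theta_t$. This message belongs to $\mathcal F$. Likewise, the likelihood of a future given $\theta_t$ is a multiple of a member of $\mathcal F$.

The summaries are the coefficients of these polynomials and their normalizing constants. By item 5 of Assumption 2, they can be updated, and $\mathcal L$ evaluated, in $(2dh)^C$ operations.

**Concentration.** Let $\ell$ be the log-likelihood of $k\ge1$ observations, with maximizer $\hat\theta$ on $\Theta$. It is $ck$-strongly concave, so
$$
\ell\big((\theta+\hat\theta)/2\big)\ge\ell(\theta)+ck\|\theta-\hat\theta\|^2/8 .
$$
Exponentiate, integrate over $\Theta$, and change variables on the left. For any $f\in\mathcal F$, the probability measure proportional to $fe^\ell$ then satisfies
$$
\mathbb E\exp\{ck\|\theta-\hat\theta\|^2\}\le C. \tag{D.1}
$$
The log-likelihood of one observation is $CR$-Lipschitz. By strong concavity, adding $j$ observations therefore moves $\hat\theta$ by at most $CRj/k$.

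**The one-coordinate statement.** For each pair of sets in (A) or (B), we will show that coordinate $i$ has likelihood
$$
\mathcal L_i(x+g)=\alpha_i(x)\beta_i(g)\{1+E_i(x,g)\},\qquad|E_i|\le CR^2B^{-c}. \tag{D.2}
$$
We will also show that, for every $j\ge1$, $E_i$ is within $C2^{-j}$ of an inner product $\langle\phi_i(x),\psi_i(g)\rangle$ of dimension at most $(m+j+1)^C$. Both $\alpha_i$ and $\phi_i$ will be computable in $(m+j+1)^C$ operations. We assume that $B$ is large enough that $CR^2B^{-c}\le1$.

### D.2 Pairs in (A)

For $t=T$ there is only one future, and we can take $E_i=0$. Let $t<T$. For $f,f'\in\mathcal F$, put
$$
H(f,f')=\max\log(f/f')-\min\log(f/f')\le C.
$$
A segment of length $k$ maps $f$ to $f^+=\int K(\theta,\cdot)\,\Pi_f(d\theta)$, where $\Pi_f\propto fe^\ell$. By Birkhoff (1957), a kernel with values in $[c,C]$ contracts $H$ by a factor $\lambda<1$ that depends only on $C/c$. Thus $H(f^+,f'^+)\le\lambda H(f,f')$.

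Long segments contract more strongly. We have $|d\Pi_f/d\Pi_{f'}-1|\le CH(f,f')$, and
$$
f^+-f'^+=\int\{K(\theta,\cdot)-K(\hat\theta,\cdot)\}\Big(\frac{d\Pi_f}{d\Pi_{f'}}-1\Big)d\Pi_{f'} .
$$
By (D.1), this is at most $Ck^{-1/2}H(f,f')$ in absolute value. Combining the two bounds,
$$
H(f^+,f'^+)\le\min\{\lambda,Ck^{-1/2}\}\,H(f,f')\le(1+k)^{-c}H(f,f').
$$

In case (a) of Lemma 2, the common segments satisfy $\prod_i(1+k_i)\ge B$. This also holds if the scan stopped at $j_{\max}$, because each factor is at least $2$. The final messages therefore have $H\le CB^{-c}$.

In case (b), both terminal lengths are at least $B$. By (D.1), each message leaving a terminal segment is within $CB^{-1/2}$ of $K(\hat\theta,\cdot)$, where $\hat\theta$ is that segment's maximizer. The two maximizers differ by at most $CR/B$. Later segments do not increase $H$, so $H\le CRB^{-1/2}$.

Let $f_0$ be the message of a fixed member of the label class. Rescale the message $f_x$ of each member to agree with $f_0$ at $\theta_0$, and absorb the scale in $\alpha_i(x)$. The likelihood integrates $f_x$ against a positive measure $\mathsf m_g$ determined by $g$. Hence (D.2) holds with
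$$
E_i=\int(f_x-f_0)\,d\mathsf m_g\Big/\int f_0\,d\mathsf m_g .
$$
This is exactly a linear function of the coefficients of $f_x-f_0$.

### D.3 Pairs in (B)

Use $s\le s_0<t_0\le t$ and $N$ as in Appendix B.4, and write $\ell_{(u,v]}$ for the log-likelihood on $(u,v]$. Let $\hat\theta$ maximize $\ell_{(s_0,t_0]}$. Up to a factor depending on $x$ and a factor depending on $g$, the likelihood is
$$
\int_\Theta U_x(\theta)\,e^{\ell_{(s_0,t_0]}(\theta)}\,V_g(\theta)\,d\theta,\qquad
U_x\propto f_xe^{\ell_{(s,s_0]}},\quad V_g\propto f_ge^{\ell_{(t_0,t]}}.
$$
Here $f_x,f_g\in\mathcal F$, and we normalize so that $U_x(\hat\theta)=V_g(\hat\theta)=1$.

Suppose first that $|I|\le|J|$, so that $|I|\le\sqrt{N/B}$. Let $\Pi_g$ be the probability measure proportional to $e^{\ell_{(s_0,t_0]}}V_g$, and put $E_i=\int U_x\,d\Pi_g-1$.

Define $z(\theta)=\ell_{(s,s_0]}(\theta)-\ell_{(s,s_0]}(\hat\theta)$. Both $|z|$ and $|\log U_x|$ are at most $Y=CR|I|\,\|\theta-\hat\theta\|$. The maximizer $\hat\theta_g$ of $\ell_{(s_0,t]}$ is within $CR|J|/N$ of $\hat\theta$. Consequently
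$$
Y\le CR^2B^{-1/2}\big(1+\sqrt N\,\|\theta-\hat\theta_g\|\big).
$$
By (D.1),
$$
|E_i|\le\int Ye^Y\,d\Pi_g\le CR^2B^{-1/2},\qquad\int e^{3Y}d\Pi_g\le C .
$$

In $U_x=f_xe^z/f_x(\hat\theta)$, replace $e^z$ by its Taylor polynomial of degree $j-1$. The pointwise error is at most $CY^je^Y/j!\le C2^{-j}e^{3Y}$, so $E_i$ changes by at most $C2^{-j}$.

The new integrand is a polynomial in $(\theta,A(\theta))$ of degree at most $m+j$ in each argument. The approximation to $E_i$ is therefore an inner product between coefficients depending only on $x$ and moments of $\Pi_g$.

If $|I|>|J|$, exchange the roles of $x$ and $g$. Then $\phi_i(x)$ consists of moments of the probability measure proportional to $f_xe^{\ell_{(s,t_0]}}$, which item 5 of Assumption 2 supplies.

### D.4 Combining the Coordinates

Take $\delta$ as in Proposition 1 with $\varepsilon/2$ in place of $\varepsilon$, and set
$$
M=\Big\lceil\sqrt{h/\log(2dh)}\Big\rceil,\qquad\kappa=\max\{2,(5/\delta)^{1/M}\}.
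$$
Choose $B\le(2dR\kappa)^C$ so that (D.2) gives $|E_i|\le1/(2d\kappa)$. Choose $j=O(h+\log d)$ so that the inner products $\tilde E_i$ satisfy $|\tilde E_i-E_i|\le\kappa^{-M}/(2d)$. Their dimension $r_0$ is at most $(2dh)^C$.

Expand $\prod_i(1+\tilde E_i)$ and keep the terms with fewer than $M$ factors $\tilde E_i$. Since $\sum_i|\tilde E_i|\le1/\kappa$, the discarded terms total at most $2\kappa^{-M}$ in absolute value. Replacing the $E_i$ by the $\tilde E_i$ changes the product by at most $\kappa^{-M}$. As $\prod_i(1+E_i)\ge3/4$, the relative error is at most $4\kappa^{-M}\le\delta$.

The retained terms form an inner product of dimension
$$
r\le(1+dr_0)^{M-1}\le\exp\Big\{C\sqrt{h\log(2dh)}\Big\},
$$
and $\kappa$ obeys a bound of the same form. Thus (A) and (B) hold, with $Q\le r(2dh)^C$. Proposition 1 applies with $\Omega_0\le\Omega'$, which completes the proof. ∎
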